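# A Short Proof of Consistency of Regularized MLEs for Multivariate Hawkes Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the theorem of Guo, Hu, Xu and Zhang that regularized maximum likelihood estimators (MLEs) of multivariate Hawkes processes (MHPs) are consistent. One martingale identity supplies both identifiability and the only moment bound required. One stationary process bounds both the effect of moving the parameter and the effect of discarding the unobserved past. The argument yields almost sure convergence, and it needs no derivatives of the triggering functions.

## 1. Introduction

**MHPs.** A multivariate Hawkes process (Hawkes 1971) describes several streams of events that excite one another. The rate of each stream is a constant baseline plus a contribution from every earlier event, weighted by a triggering function of the elapsed time.

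**Regularized MLEs.** The parameters are commonly fitted by maximizing a penalized log-likelihood over an observation window $(0,T]$. Events before time $0$ are unavailable, so this likelihood uses a truncated intensity, which is not stationary. Guo, Hu, Xu and Zhang (2018, Theorem 1) proved that the estimator nevertheless converges in probability to the true parameter. Their proof passes through ten lemmas, beginning with a fourth-moment bound obtained by summing cumulants over 26 trees. It treats the untruncated likelihood first and then transfers the conclusion to the truncated one.

This paper proves their theorem, in a stronger form, from two observations.

1. Every linear statistic of the process is a constant plus a martingale integral, and the integrand is an invertible transform of the test function. Its variance is therefore finite, and is zero only for the zero test function. This gives integrability and identifiability together.
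2. After time $n$, the error from moving the parameter by less than $1/n$ and deleting the unobserved past is bounded by a single stationary process $\Delta_n$. This process does not depend on the parameter and tends to zero with $n\to\infty$. Birkhoff's theorem then gives uniform convergence of the truncated likelihood directly.

**Related works.** Likelihood theory for stationary point processes was developed by Ogata (1978) and by Puri and Tuan (1986), under general conditions on the intensity. Clinet and Yoshida (2017) cover exponential MHPs, using moments of all orders with the Sobolev and Burkholder–Davis–Gundy inequalities. Kwan, Chen and Dunsmuir (2024) treat non-exponential kernels and varying baselines in one dimension, under conditions on three parameter derivatives. Potiron (2025) studies general multivariate kernels under smoothness assumptions. Davis and Kresin (2026) obtain rates for smooth, compactly supported kernels, assuming that the intensity identifies the parameter. These works also prove asymptotic normality, which is not considered here.

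The tools below are classical. The identity in Lemma 1 is a test-function form of the martingale representation in Bacry, Dayri and Muzy (2012, Proposition 1), and we prove it in full. Related second-moment bounds for compactly supported kernels appear in Hansen, Reynaud-Bouret and Rivoirard (2015). Deducing identifiability from a vanishing variance is the idea of Guo et al. (2018, Lemma 2). The compactness argument follows Wald (1949) and Jennrich (1969), and dominating a growing-memory error by a stationary one goes back to Maker (1940) and Breiman (1957). The contribution of this paper is to reduce the whole consistency theorem to the two observations above.

## 2. Problem settings

**MHPs and intensity processes.** Let $N=(N_1,\dots,N_K)$ be a point process on $\mathbb R$ with no simultaneous events, equipped with its natural filtration. The parameter is $\theta=(\mu,\eta)\in\Theta\subset\mathbb R^{K+D}$, and $\Theta_\eta$ is the projection of $\Theta$ onto the $\eta$-coordinates. The full intensity and, for $t>0$, the truncated intensity are

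$$
\lambda_i(t;\theta)=\mu_i+\sum_{j=1}^K\int_{(-\infty,t)}g_{ij}(t-s;\eta)\,N_j(ds),
$$

$$
\hat\lambda_i(t;\theta)=\mu_i+\sum_{j=1}^K\int_{(0,t)}g_{ij}(t-s;\eta)\,N_j(ds).
$$

The data come from the stationary MHP with intensity $\lambda_i(t):=\lambda_i(t;\theta^\star)$, where $\theta^\star=(\mu^\star,\eta^\star)\in\Theta$. Its mean rates are $\bar\lambda_i:=\mathbb E[\lambda_i(0)]$. We write

$$
N_\bullet:=\sum_jN_j,\qquad (w*N_j)(t):=\int_{(-\infty,t)}w(t-s)\,N_j(ds).
$$

**Corresponding MLEs.** The observable log-likelihood is

$$
\hat L_T(\theta):=\sum_{i=1}^K\left[\int_0^T\log\hat\lambda_i(t;\theta)\,N_i(dt)-\int_0^T\hat\lambda_i(t;\theta)\,dt\right],
$$

and $L_T(\theta)$ is the same expression with $\lambda_i(t;\theta)$ in place of $\hat\lambda_i(t;\theta)$. Given a penalty $P$, the regularized MLE $\hat\theta_T^{reg}$ is any measurable maximizer of $\hat L_T^{reg}:=\hat L_T-P$ over $\Theta$.

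## 3. Consistency of MLEs

**Theorem 1 (Consistency).** *Let Assumptions 1–4 below hold, and let $P$ be continuous on $\Theta$. Then $\hat\theta_T^{reg}\to\theta^\star$ almost surely, and hence in probability, as $T\to\infty$.*

These assumptions follow from those of Guo et al. (2018), as Remark 1 verifies.

### 3.1. Preliminaries

We use three standard facts. The first specifies the model, and Guo et al. (2018) also take it as given. Existence and uniqueness are in Brémaud and Massoulié (1996, Theorem 7). Ergodicity holds for every stationary Poisson cluster process (Hawkes and Oakes 1974; Daley and Vere-Jones 2008, Section 12.3).

**Proposition 1.** *Suppose that $\mu_i^\star>0$, that $g_{ij}(\cdot\,;\eta^\star)\ge0$, and that the matrix $G_{ij}:=\int_0^\infty g_{ij}(u;\eta^\star)\,du$ has spectral radius less than $1$. Then there is a stationary MHP with parameter $\theta^\star$ and finite mean rates. It is unique in law and ergodic under time shifts.*

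The second is the compensation formula and the martingale isometry (Brémaud 1981, Chapters II and III).

**Proposition 2.** *(a) If $\xi\ge0$ is predictable, then $\mathbb E\int\xi(t)\,N_i(dt)=\mathbb E\int\xi(t)\lambda_i(t)\,dt$.*

*(b) For deterministic $f_1,\dots,f_K\in L^1(\mathbb R)\cap L^2(\mathbb R)$, the random variable*

$$
M(f):=\sum_i\int_{\mathbb R}f_i(t)\,\big(N_i(dt)-\lambda_i(t)\,dt\big)
$$

*has mean $0$ and variance $\sum_i\bar\lambda_i\|f_i\|_2^2$.*

Part (b) is usually stated on a bounded interval. It extends to $\mathbb R$ because the variables $M(f\mathbf 1_{[-n,n]})$ are Cauchy in $L^2$ and, by (a), converge to $M(f)$ in $L^1$.

The third is a form of Birkhoff's theorem, derived in the Appendix. Call $\xi$ a *stationary functional* if $\xi(t)$ is a fixed Borel function of finitely many variables $(w*N_j)(t)$, with each $w\ge0$ Borel. Such a process commutes with time shifts. It is also predictable: $w*N_j$ is adapted and left continuous when $w=\mathbf 1_{(a,b]}$, and a monotone class argument covers general $w$.

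**Proposition 3.** *If $\xi$ is a stationary functional with $\mathbb E[|\xi(0)|\lambda_i(0)]<\infty$, then almost surely*

$$
\frac1T\int_0^T\xi(t)\,dt\to\mathbb E[\xi(0)],\qquad
\frac1T\int_0^T\xi(t)\,N_i(dt)\to\mathbb E[\xi(0)\lambda_i(0)].
$$

### 3.2. General assumptions and key lemmas

**Assumption 1 (Regularity).** *The set $\Theta$ is compact, and $\mu_i\ge\underline\mu>0$ on $\Theta$ for all $i$. Each $g_{ij}(u;\eta)$ is nonnegative, Borel in $u>0$, and continuous in $\eta\in\Theta_\eta$.*

**Assumption 2 (Stationarity).** *The matrix $G$ of Proposition 1 has spectral radius less than $1$.*

For $h=(h_1,\dots,h_K)$ with integrable components, put $N(h):=\sum_j\int_{\mathbb R}h_j\,dN_j$. Since $\mathbb E\int|h_j|\,dN_j=\bar\lambda_j\|h_j\|_1$, this sum converges absolutely almost surely. Changing $h$ on a Lebesgue null set leaves it almost surely unchanged.

**Lemma 1 (Main lemma).** *Let Assumptions 1 and 2 hold, and let $h_1,\dots,h_K\in L^1(\mathbb R)\cap L^2(\mathbb R)$. Then $N(h)$ is square integrable. If $N(h)$ is almost surely constant, then $h=0$ almost everywhere.*

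The remaining assumptions concern the family of triggering functions.

**Assumption 3 (Identifiability).** *For each $\eta\in\Theta_\eta\setminus\{\eta^\star\}$, some $g_{ij}(\cdot\,;\eta)$ differs from $g_{ij}(\cdot\,;\eta^\star)$ on a set of positive measure.*

**Assumption 4 (Envelope).** *The function $\bar g(u):=\max_{i,j}\sup_{\eta\in\Theta_\eta}g_{ij}(u;\eta)$ belongs to $L^1(0,\infty)\cap L^2(0,\infty)$.*

By continuity, suprema over parameters, here and below, can be taken over countable dense sets and are therefore measurable.

Let $R$ be an upper bound for all the $\mu_i$ on $\Theta$, and put $\Lambda(t):=R+(\bar g*N_\bullet)(t)$. Then

$$
\underline\mu\le\hat\lambda_i(t;\theta)\le\lambda_i(t;\theta)\le\Lambda(t),\qquad \mathbb E[\Lambda(0)^2]<\infty. \tag{1}
$$

The moment bound is Lemma 1 with $h_j(s)=\bar g(-s)\mathbf 1_{\{s<0\}}$. By stationarity and Proposition 2(a), the times at which $\Lambda(t)=\infty$ almost surely form a null set for both $dt$ and $N_\bullet(dt)$, so we ignore them.

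Since $|\log\lambda_i(0;\theta)|\le|\log\underline\mu|+\Lambda(0)$, the function

$$
\ell(\theta):=\sum_{i=1}^K\mathbb E\big[\lambda_i(0)\log\lambda_i(0;\theta)-\lambda_i(0;\theta)\big]
$$

is finite. Proposition 3, applied to $\lambda_i(\cdot\,;\theta)$ and its logarithm, gives

$$
L_T(\theta)/T\to\ell(\theta)\quad\text{almost surely, for each fixed }\theta\in\Theta. \tag{2}
$$

**Lemma 2.** *Under Assumptions 1–4, $\ell(\theta)<\ell(\theta^\star)$ for every $\theta\in\Theta\setminus\{\theta^\star\}$.*

Both lemmas are proved in the Appendix.

**Remark 1.** The hypotheses of Guo et al. (2018) imply ours. Their regularity assumption includes compactness, the lower bound on $\mu_i$, nonnegativity, left continuity in $u$ and differentiability in $\eta$. This gives Assumption 1. Their stationarity assumption is Assumption 2, and their identifiability assumption contains Assumption 3.

For each $i,j$, their summability assumption at shift zero provides points $0=t_0<t_1<\cdots$, with gaps $d_k=t_k-t_{k-1}$, such that

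$$
\sum_k\frac1{d_k}<\infty,\qquad \sum_kd_ka_k<\infty,\qquad\text{where } a_k:=\sup_{[t_{k-1},t_k]\times\Theta_\eta}g_{ij}.
$$

Then $d_k\to\infty$, so the intervals cover $[0,\infty)$ and the $a_k$ are bounded. Hence $\sup_\eta g_{ij}(\cdot\,;\eta)$ is bounded and has integral at most $\sum_kd_ka_k$. This gives Assumption 4.

### 3.3. Proof of Theorem 1

The first step shows that $\ell$ is continuous and that

$$
\sup_{\theta\in\Theta}\big|\hat L_T(\theta)/T-\ell(\theta)\big|\to0\quad\text{almost surely.} \tag{3}
$$

The second step deduces consistency.

**Step 1: Uniform convergence of $\hat L_T/T$.** For each integer $n\ge1$, define

$$
w_n(u):=\max_{i,j}\sup_{\substack{\eta,\eta'\in\Theta_\eta\\|\eta-\eta'|<1/n}}\big|g_{ij}(u;\eta)-g_{ij}(u;\eta')\big|+\bar g(u)\mathbf 1_{\{u\ge n\}},
$$

$$
\Delta_n(t):=\frac1n+(w_n*N_\bullet)(t),\qquad
\epsilon_n:=\mathbb E\Big[\Delta_n(0)\Big(K+\underline\mu^{-1}\sum_i\lambda_i(0)\Big)\Big].
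$$

We have $w_n\le2\bar g$. Also $w_n\to0$ pointwise, because each $g_{ij}(u;\cdot)$ is uniformly continuous on the compact set $\Theta_\eta$. Dominated convergence gives $\Delta_n(0)\to0$ whenever $\Lambda(0)<\infty$. Since $\Delta_n\le1+2\Lambda$, a second application, justified by (1), gives $\epsilon_n\to0$.

Let $\theta,\theta'\in\Theta$ satisfy $|\theta-\theta'|<1/n$. The first term of $w_n$ accounts for the change of parameter. The second accounts for the events omitted from $\hat\lambda_i(t;\theta)$ when $t\ge n$, since these are all at least $n$ time units old. Thus

$$
|\lambda_i(0;\theta)-\lambda_i(0;\theta')|\le\Delta_n(0),\qquad
|\hat\lambda_i(t;\theta)-\lambda_i(t;\theta')|\le\Delta_n(t)\quad(t\ge n). \tag{4}
$$

For $0<t<n$, the latter difference is at most $\Lambda(t)$ by (1).

Put $\nu(dt):=K\,dt+\underline\mu^{-1}N_\bullet(dt)$. The logarithm is $\underline\mu^{-1}$-Lipschitz on $[\underline\mu,\infty)$, so

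$$
|\ell(\theta)-\ell(\theta')|\le\epsilon_n,\qquad
|\hat L_T(\theta)-L_T(\theta')|\le\int_0^n\Lambda\,d\nu+\int_0^T\Delta_n\,d\nu. \tag{5}
$$

In particular, $\ell$ is continuous.

Choose a finite set $F_n\subset\Theta$ such that every point of $\Theta$ is at distance less than $1/n$ from $F_n$. By (5),

$$
\sup_{\theta\in\Theta}\Big|\frac{\hat L_T(\theta)}T-\ell(\theta)\Big|
\le\frac1T\int_0^n\Lambda\,d\nu+\frac1T\int_0^T\Delta_n\,d\nu+\max_{\theta'\in F_n}\Big|\frac{L_T(\theta')}T-\ell(\theta')\Big|+\epsilon_n .
$$

Let $T\to\infty$. The first term tends to $0$ almost surely, because $\int_0^n\Lambda\,d\nu$ has finite mean by (1) and Proposition 2(a). The second tends to $\epsilon_n$ by Proposition 3, and the third tends to $0$ by (2). Almost surely, the upper limit of the left side is therefore at most $2\epsilon_n$ for every $n$. This proves (3).

**Step 2: Consistency of $\hat\theta_T^{reg}$.** Fix a sample path on which (3) holds. Since $P$ is bounded on $\Theta$,

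$$
\delta_T:=\sup_{\theta\in\Theta}\big|\hat L_T^{reg}(\theta)/T-\ell(\theta)\big|\to0 .
$$

The inequality $\hat L_T^{reg}(\hat\theta_T^{reg})\ge\hat L_T^{reg}(\theta^\star)$ gives

$$
\ell(\hat\theta_T^{reg})\ge\ell(\theta^\star)-2\delta_T .
$$

By continuity, every limit point $\theta$ of $\hat\theta_T^{reg}$ as $T\to\infty$ satisfies $\ell(\theta)\ge\ell(\theta^\star)$. By Lemma 2, it equals $\theta^\star$. Since $\Theta$ is compact, $\hat\theta_T^{reg}\to\theta^\star$. ∎

Step 2 is unaffected by further errors of size $o(T)$. It therefore also covers approximate maximizers, as in Guo et al. (2018, Corollary 1), and penalties that grow with $T$.

**Corollary 1 (Approximate regularized MLEs).** *Let Assumptions 1–4 hold. Let the penalties $P_T$ and tolerances $r_T\ge0$ satisfy $\sup_\Theta|P_T|+r_T=o(T)$. If $\tilde\theta_T\in\Theta$ attains the supremum of $\hat L_T-P_T$ to within $r_T$, then $\tilde\theta_T\to\theta^\star$ almost surely.*

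## Appendix: Additional proofs for Section 3

### A.1. Proof of Lemma 1

For $f=(f_1,\dots,f_K)$ with components in $L^1\cap L^2$, define

$$
(\Gamma f)_j(s):=\sum_i\int_0^\infty g_{ij}(u;\eta^\star)\,f_i(s+u)\,du .
$$

Minkowski's inequality and induction give

$$
\|(\Gamma^nh)_j\|_p\le\sum_i(G^n)_{ij}\|h_i\|_p,\qquad p=1,2.
$$

By Assumption 2, the series $f:=\sum_{n\ge0}\Gamma^nh$ therefore converges in $L^1\cap L^2$, and $f-\Gamma f=h$.

Insert the definition of $\lambda_i(t)$ and exchange the order of integration:

$$
\sum_i\int_{\mathbb R}f_i(t)\lambda_i(t)\,dt=c+N(\Gamma f),\qquad c:=\sum_i\mu_i^\star\int_{\mathbb R}f_i(t)\,dt .
$$

The exchange is valid almost surely, because $\mathbb E\int|f_i|\lambda_i\,dt=\bar\lambda_i\|f_i\|_1<\infty$. Hence $M(f)=N(f)-N(\Gamma f)-c$, that is,

$$
N(h)=c+M(f).
$$

By Proposition 2(b), $N(h)$ has the finite variance $\sum_i\bar\lambda_i\|f_i\|_2^2$. Each $\bar\lambda_i$ is positive, so zero variance forces $f=0$, and then $h=f-\Gamma f=0$ almost everywhere. ∎

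### A.2. Proof of Lemma 2

For $a>0$, the function $x\mapsto a\log x-x$ has its unique maximum at $x=a$. Hence $\ell(\theta)\le\ell(\theta^\star)$, and equality forces $\lambda_i(0;\theta)=\lambda_i(0)$ almost surely for every $i$.

Suppose equality holds. Fix $i$ and set

$$
h_j(s):=\big(g_{ij}(-s;\eta)-g_{ij}(-s;\eta^\star)\big)\mathbf 1_{\{s<0\}} .
$$

These functions lie in $L^1\cap L^2$ by Assumption 4, and $N(h)=\mu_i^\star-\mu_i$ almost surely. Lemma 1 gives $h=0$ almost everywhere, so $N(h)=0$ almost surely and $\mu_i=\mu_i^\star$. This holds for every $i$, so Assumption 3 gives $\eta=\eta^\star$. ∎

### A.3. Proof of Proposition 3

By splitting $\xi$ into positive and negative parts, we may assume $\xi\ge0$. Put $A(T):=\int_{(0,T]}\xi\,dN_i$. The increments $A(k+1)-A(k)$ form a stationary sequence, with finite mean $\mathbb E[\xi(0)\lambda_i(0)]$ by Proposition 2(a).

By Birkhoff's theorem, $A(k)/k$ converges almost surely and in $L^1$. Since $A$ is nondecreasing, $A(T)/T$ has the same limit along real $T$. This limit is unchanged by any time shift of $N$, so by ergodicity it equals its mean.

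The same argument applies to $\int_0^T\xi\,dt$, because $\lambda_i(0)\ge\mu_i^\star>0$ implies $\mathbb E[\xi(0)]<\infty$. ∎
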